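# A Note on the Number of Events in Event-Triggered Control Systems with Time Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note counts the control updates that the event-triggering rule of Zhang, Gharesifard and Braverman generates in a nonlinear time-delay system. The threshold of the rule has a state-dependent part and a part $ae^{-b(t-t_0)}$. Under a Lyapunov–Krasovskii condition, the rule is known to be stabilizing and Zeno-free for every $b>0$, but for large $b$ the known estimate allows exponentially many updates. We first obtain stability and Zeno-freeness without Lipschitz conditions on the feedback or on the comparison functions. We then assume that the state-dependent part is present, that the comparison functions obey power bounds at the origin, and that the feedback is linearly bounded there. For smooth time-invariant plants with finitely many discrete delays, we prove that at most $e^{C\sqrt T}$ updates occur in time $T$, for every $b$. A linear plant with a Lipschitz feedback shows that the order $\sqrt T$ is optimal. For plants of finite smoothness with exponentially decaying state and input, we prove the bound $e^{\kappa T+C\sqrt T}$ with an explicit exponent $\kappa$, which is attained by time-varying plants.

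## I. Introduction

In [1], Zhang, Gharesifard and Braverman proposed a triggering rule for nonlinear time-delay systems. It adds a term governed by $ae^{-b(t-t_0)}$ to the state-dependent threshold of Tabuada [3], which on its own can cause Zeno behavior when delays are present [4]. Let $\mu$ be the dissipation rate of the Lyapunov functional and $\sigma$ the weight of the state-dependent term. Under Lipschitz conditions, a minimum inter-event time was obtained in [1] for $b<\mu-\sigma$. The main theorem of [2] gives global asymptotic stability and excludes Zeno behavior for all $b>0$. For $b>\mu-\sigma$, however, its proof bounds the number $N(T)$ of events in time $T$ only by $O(e^{(b-\mu+\sigma)T})$.

Later work includes a different rule for linear delay systems [5], [6]. Thresholds with the same two parts are studied in [7] for linear systems in Hilbert spaces. There, Zeno behavior is excluded for any positive continuous time-dependent part, and dwell times are obtained when the sampled dynamics has a bounded generator. We are not aware of a better bound on $N(T)$ in the setting of [2].

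In this note, we remove three Lipschitz hypotheses from the theorem of [2]. For $\sigma>0$ and under growth conditions at the origin, we then sharpen its exclusion of Zeno behavior to an estimate of $N(T)$. For smooth time-invariant plants with discrete delays, the estimate is $N(T)\le e^{C\sqrt T}$ for every $b$, and the order $\sqrt T$ cannot be lowered. For time-varying plants of finite smoothness, we find the exact worst-case exponential growth rate in terms of the decay rate of the state and input. The main difficulty is that solutions are not smooth even if the plant is. Each event creates a corner, which returns through the delays and can cause further events.

Section II states the problem, and Section III develops a Rolle-type inequality for piecewise smooth functions. The main results are proved in Section IV and applied to an example in Section V. Section VI concludes.

## II. Problem Formulation

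We use the notation of [2]. Thus $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\tau$ is the supremum norm on $\mathcal C([-\tau,0],\mathbb R^n)$, $x_t(s)=x(t+s)$, and $\mathcal K$, $\mathcal K_\infty$ are the usual classes of comparison functions. The length of an interval $W$ is $|W|$. Consider

$$
\dot x(t)=f(t,x_t,u(t)),\qquad u(t)=k(x(t_i))\ \text{ for } t\in[t_i,t_{i+1}),\qquad x_{t_0}=\varphi, \tag{1}
$$

where $f(t,0,0)=0$, $k(0)=0$, and $\varphi$ is continuous. On $[t_i,t_{i+1})$ the sampling error is $\epsilon(t)=x(t_i)-x(t)$.

**Assumption 1.** There are $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$, $\chi\in\mathcal K$, $\mu>0$, and a functional $V(t,\phi)=V_1(t,\phi(0))+V_2(t,\phi)$ with $t\mapsto V(t,x_t)$ continuous for continuous $x$, such that:

(i) $\alpha_1(\|\phi(0)\|)\le V_1(t,\phi(0))\le\alpha_2(\|\phi(0)\|)$ and $0\le V_2(t,\phi)\le\alpha_3(\|\phi\|_\tau)$;

(ii) the upper right Dini derivative along $\dot x=f(t,x_t,k(x+\epsilon))$ satisfies $\mathrm D^+V\le-\mu V+\chi(\|\epsilon\|)$;

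(iii) $f$ and $k$ are continuous, and $f$ is Lipschitz in $(\phi,u)$ on bounded sets, uniformly in $t$.

Item (iii) states the Lipschitz condition on $f$ in the form used in the proofs of [1], [2]. With $\rho(t)=ae^{-b(t-t_0)}$, the event times are

$$
t_{i+1}=\inf\{t\ge t_i \mid \chi(\|x(t_i)-x(t)\|)=\sigma\alpha_1(\|x(t)\|)+\chi(\rho(t))\}. \tag{2}
$$

Let $N(T)$ be the number of events in $(t_0,t_0+T]$. Zeno behavior means that $N(T)=\infty$ for some finite $T$.

Theorem 1 of [2] also requires $\alpha_1^{-1}$, $\chi$ and $k$ to be locally Lipschitz. We use the following weaker condition, and only for quantitative estimates.

**Assumption 2.** For some $p>0$, we have $s^p=O(\alpha_1(s))$ and $\chi(s)=O(s^p)$ as $s\to0^+$. Moreover, $k(x)=O(\|x\|)$ as $x\to0$.

The hypotheses of [2, Theorem 1] imply Assumption 2 with $p=1$. Quadratic $\alpha_1$ and $\chi$ correspond to $p=2$.

**Definition 1.** Let $\nu\ge0$ and $r\ge1$ be integers. The map $f$ has *smoothness* $(\nu,r)$ if there are delays $0=\tau_1<\dots<\tau_d\le\tau$ such that, for every $R>0$, the following holds with some $L>0$. To each $s\ge0$ and each $\psi,u$ with $\|\psi\|_\tau,\|u\|\le R$, one can assign a polynomial map $Q_{s,\psi,u}$ whose degree and coefficients are bounded by $L$, whose coefficients are $L$-Lipschitz in $u$, and which satisfies

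$$
\big\|f(t,\phi,u)-Q_{s,\psi,u}\big(t-s,\phi(-\tau_1),\dots,\phi(-\tau_d)\big)\big\|
\le L(t-s)^\nu(\|\phi\|_\tau+\|u\|)+L\|\phi-\psi\|_\tau^r \tag{3}
$$

for $t\in[s,s+1]$ and $\|\phi\|_\tau\le R$. Here $0^0=1$. The map has smoothness $(\infty,r)$ if it is independent of $t$ and (3) holds without the first term on the right.

Write $C^{r-1,1}$ for the maps whose derivatives of order $r-1$ are locally Lipschitz. The definition covers the following cases, the last two by Taylor's theorem.

- Every $f$ satisfying (iii) has smoothness $(0,1)$, with $Q=0$. If it is time-invariant, it has smoothness $(\infty,1)$, with $Q=f(\psi,u)$.
- A plant $f=F(\phi(-\tau_1),\dots,\phi(-\tau_d),u)$ with $F\in C^{r-1,1}$ has smoothness $(\infty,r)$.
- A finite sum of terms $c(t)F(\phi(-\tau_1),\dots,\phi(-\tau_d),u)$ has smoothness $(\nu,r)$ if each $F\in C^{r-1,1}$ vanishes at $0$ and each $c$ has bounded derivatives of orders $0,\dots,\nu$.

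## III. Rolle-Type Inequality

Events can be frequent only where the logarithmic derivative of the state is large. For smooth functions, such derivatives are controlled by the lemma of Colombini, Jannelli and Spagnolo [8], which Ghisi and Gobbino [9] sharpened using repeated applications of Rolle's theorem. We need an estimate in the same spirit that allows jumps in the derivatives. The first lemma treats one integration.

**Lemma 1.** Let $I$ be a bounded open interval, $\lambda>0$, and $0<\beta_1\le\beta_2$. Let $\pi\in C^1(I)$ satisfy $|\dot\pi|\le\lambda|\pi|$. Let $g$ be Lipschitz on $I$, with $\dot g(t)=\beta(t)\pi(t)$ and $\beta(t)\in[\beta_1,\beta_2]$ almost everywhere. Then $g$ is monotone, and there is $t_*\in\bar I$ such that

$$
|\dot g(t)|\le\frac{\beta_2}{\beta_1}\Big(\lambda+\frac1{|t-t_*|}\Big)|g(t)|\quad\text{for almost all }t\in I.
$$

*Proof.* Gronwall's inequality gives $|\pi(s)|\ge|\pi(t)|e^{-\lambda|t-s|}$ for $s,t\in I$. Hence $\pi$ vanishes everywhere or nowhere, and $g$ is monotone. Let $t_*$ minimize $|g|$ on $\bar I$, and put $D=|t-t_*|$. Either $g(t_*)=0$ or $g$ has constant sign. In both cases,

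$$
|g(t)|\ge|g(t)-g(t_*)|\ge\beta_1|\pi(t)|\frac{1-e^{-\lambda D}}{\lambda}\ge\beta_1|\pi(t)|\frac{D}{1+\lambda D}.
$$

Since $|\dot g|\le\beta_2|\pi|$, the claim follows. ∎

**Lemma 2.** Let $W$ be a compact interval, $w,h>0$, $0<\gamma\le1$, and $J\ge2$. Let $g_0,\dots,g_J:W\to\mathbb R$, where $g_0$ is Lipschitz and $g_J=0$. For $1\le m<J$, suppose there are $P_m$ closed intervals of length $w$ such that $g_m$ is Lipschitz on every subinterval of $W$ disjoint from them. Suppose also that

$$
|\dot g_{m-1}-g_m|\le\delta_m\qquad(1\le m\le J)
$$

almost everywhere on the intervals where $g_{m-1}$ is Lipschitz. Put $\bar\delta=\sum_{m=1}^Jh^{m-1}\delta_m$. Then

$$
|\dot g_0|\le\frac\gamma w|g_0|+3\bar\delta \tag{4}
$$

almost everywhere on $W$ outside a union of at most

$$
C_\gamma\Big(2^J(1+|W|/h)+\sum_{m=1}^{J-1}2^mP_m\Big) \tag{5}
$$

closed intervals of length $w$. The constant $C_\gamma$ depends only on $\gamma$.

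*Proof.* Put $\lambda=\gamma/(3w)$. For $m=J,J-1,\dots,1$, we construct $K_m$ disjoint open subintervals of $W$ of length at most $h$. Each carries a polynomial $\pi_m$ that is monotone on it and satisfies

$$
|\dot\pi_m|\le\frac{\lambda}{m+1}|\pi_m|,\qquad |g_m-\pi_m|\le\sum_{i=m+1}^Jh^{i-m}\delta_i. \tag{6}
$$

For $m=J$, cut $W$ into $K_J\le1+|W|/h$ intervals and take $\pi_J=0$.

Suppose the intervals for $m+1$ are given. Delete the $P_m$ closed intervals associated with $g_m$. At most $K_{m+1}+P_m$ open intervals remain. On each of them, let $\pi_m$ be a primitive of $\pi_{m+1}$ that agrees with $g_m$ at one point. Integration gives the second inequality in (6).

By Lemma 1 with $\beta_1=\beta_2=1$, the polynomial $\pi_m$ is monotone, and the first inequality in (6) holds after we delete the points with

$$
|t-t_*|\le(m+1)(m+2)/\lambda .
$$

This completes the step, with $K_m\le2(K_{m+1}+P_m)$.

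On each interval obtained for $m=1$, we have $|\dot g_0-\pi_1|\le\bar\delta$. Hence (4) holds where $|\pi_1|\le2\bar\delta$. Since $\pi_1$ is monotone and does not change sign, the remaining points form an open interval, on which $\dot g_0/\pi_1\in[1/2,3/2]$. Lemma 1 gives (4) there after deletion of the points with $|t-t_*|\le2/\lambda$.

Let $S$ be the expression in parentheses in (5). The recursion for $K_m$ gives $K_{m+1}+P_m\le2^{-m}S$ and $K_1\le S$. The deleted points are therefore covered by at most

$$
\sum_{m}P_m+\frac{C}{\gamma}\,S\sum_{m\ge0}(m+1)(m+2)2^{-m}\le C_\gamma S
$$

intervals of length $w$, where $C$ is an absolute constant. ∎

## IV. Main Results

We begin with stability. As in [2], the proof combines a Lyapunov estimate for large times with a growth estimate for bounded times. The Lipschitz condition on $k$ is avoided because small solutions trigger no event during the bounded time interval.

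**Theorem 1.** Suppose that Assumption 1 holds, $0\le\sigma<\mu$, and $a,b>0$. Then system (1)–(2) is globally asymptotically stable and has no Zeno behavior.

If Assumption 2 also holds, $0<\eta\le(\mu-\sigma)/p$, and $\eta<b$, then

$$
\|x_t\|_\tau\le Me^{-\eta(t-t_0)}\qquad(t\ge t_0), \tag{7}
$$

where $M$ is uniform over bounded sets of initial functions.

*Proof.* All hypotheses are uniform in time, so we take $t_0=0$. Rule (2) enforces

$$
\chi(\|\epsilon\|)\le\sigma\alpha_1(\|x\|)+\chi(\rho). \tag{8}
$$

Thus $\mathrm D^+V\le-(\mu-\sigma)V+\chi(\rho)$. As long as the solution is defined,

$$
\alpha_1(\|x(t)\|)\le e^{-(\mu-\sigma)t}(\alpha_2+\alpha_3)(\|\varphi\|_\tau)+\int_0^te^{-(\mu-\sigma)(t-s)}\chi(\rho(s))\,ds. \tag{9}
$$

Hence $x$, $u$ and $\dot x$ are bounded. By (2), $\|x(t_{i+1})-x(t_i)\|\ge\rho(t_{i+1})$. Events therefore cannot accumulate in finite time, and the solution is global. The right side of (9) tends to zero, uniformly for bounded $\varphi$.

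Given $\varepsilon>0$, choose $T$ such that $\|x(t)\|<\varepsilon$ whenever $t\ge T$ and $\|\varphi\|_\tau\le1$. Let $L$ be a Lipschitz constant of $f$ on a ball containing all these solutions and their inputs. For $t\le\min\{t_1,T\}$, Gronwall's inequality gives

$$
\|x(t)\|\le\big(\|\varphi\|_\tau+\|k(\varphi(0))\|\big)e^{LT}.
$$

For small $\varphi$, the right side is less than $\min\{\varepsilon,\rho(T)/2\}$. Then no event occurs in $(0,T]$, and $\|x(t)\|<\varepsilon$ for all $t\ge0$. This proves stability.

By continuity, the bounds in Assumption 2 extend to bounded sets. Inserting them into (9) gives (7). ∎

The next theorem is the central result of this note.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $0<\sigma<\mu$, $a,b>0$, and $f$ has smoothness $(\nu,r)$ with $0\le\nu\le\infty$. Let a solution satisfy (7) for some $M>0$ and $0<\eta\le b$. If $\nu<\infty$, suppose also that $\|u(t)\|\le Me^{-\eta(t-t_0)}$. Then

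$$
N(T)\le\exp\big(\kappa T+C\sqrt T\big)\quad(T\ge1),\qquad
\kappa=\max\Big\{\frac{b-\eta}{\nu+1},\ \frac{b-r\eta}{r+1}\Big\}. \tag{10}
$$

The first fraction is $0$ when $\nu=\infty$. The constant $C$ depends on the solution only through $M$ and $\eta$.

*Proof.* Take $t_0=0$. Constants below depend only on the system, the triggering parameters, $M$ and $\eta$.

*Step 1: basic estimates.* Put $\Delta_i=\|x(t_i)-x(t_{i-1})\|$. By (2), Assumption 2 and the triangle inequality, there is $c\in(0,1)$ such that

$$
\Delta_i\ge\rho(t_i),\qquad \Delta_i\ge c\max\{\|x(t_{i-1})\|,\|x(t_i)\|\}. \tag{11}
$$

We also have

$$
\|\dot x(t)\|\le Ce^{-\eta t}\quad\text{almost everywhere}. \tag{12}
$$

This follows from Assumption 1(iii) if $\nu<\infty$. It also follows if the last sampling time lies in $[t-1,t]$, since then $\|u(t)\|\le Ce^{-\eta t}$. In the remaining case, $f$ is time-invariant and $u$ is constant on $[t-1,t]$, so $\dot x=f(0,u)+O(e^{-\eta t})$ there. Integration gives $f(0,u)=O(e^{-\eta t})$, and hence (12).

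By (11) and (12), events in $[0,T]$ are at least $\rho(T)/C$ apart. It therefore suffices to prove the bound in (10) for the number of events in $[T-1,T]$, for all sufficiently large integers $T$.

*Step 2: scales.* Put $\ell=\lceil\sqrt T\rceil$. For integers $j\ge0$, define

$$
A_j=2^j\rho(T),\qquad W_j=[T-1-j\tau/\ell,\,T],\qquad \mathcal E_j=\{t_i\in W_j\mid i\ge1,\ \Delta_i\ge A_j\}.
$$

Choose $J=C_0\ell$, with an integer constant $C_0\ge2$ so large that $A_{J\ell}>2M+1$. Then $\mathcal E_j$ is empty for $j\ge J\ell$. By (11), $\mathcal E_0$ consists of all events in $[T-1,T]$.

We will use the solution only on $[T-2-(2J+1)\tau,T]$. For large $T$, this interval lies in $(0,\infty)$. On it, $\|x\|$, $\|\dot x\|$ and, if $\nu<\infty$, $\|u\|$ are bounded by

$$
E=e^{-\eta T+C_1\ell}\le1 .
$$

Set

$$
q_0=\lceil\kappa T/\ln2\rceil+C_2\ell,\qquad h=2^{-q_0},\qquad \Gamma=Eh^\nu+(Eh)^r,
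$$

omitting $Eh^\nu$ if $\nu=\infty$. The definition of $\kappa$ gives $h\Gamma\le2e^{-bT}e^{rC_1\ell}2^{-C_2\ell}$. We can thus fix the integer $C_2$ so that

$$
h\le2^{-3\ell},\qquad h\Gamma\le2^{-\ell}\rho(T). \tag{13}
$$

A *cell of level* $q$ is an interval $[i2^{-q},(i+1)2^{-q})$ with $i\in\mathbb Z$. Let $\mathcal N_q(j)$ be the number of these cells that meet $\mathcal E_j$. In Steps 3–5 we prove that, for $q\ge q_0$ and $0\le j<J\ell$,

$$
\mathcal N_{q+1}(j)\le\mathcal N_q(j)+C_3\sum_{m\ge1}(2d)^m\,\mathcal N_q(j+q-q_0+m\ell)+\Lambda,\qquad \Lambda=\frac{e^{C_3\ell}}{h}. \tag{14}
$$

Fix such $q$ and $j$. Put $w=2^{-q}$, $j_m=j+q-q_0+m\ell$, and $B_m=A_{j_m}=2^{m\ell}hA_j/w$. Since $w\le h$, (13) gives

$$
B_m+\Gamma\le2\cdot2^{(m-2)\ell}A_j/w\qquad(m\ge1). \tag{15}
$$

*Step 3: removal of small updates.* For $1\le m\le J$, define $u^m=u$ on $[t_i,t_{i+1})$ if $c\|x(t_i)\|\ge B_m$, and $u^m=0$ there otherwise. Then $\|u-u^m\|\le CB_m$. By (11), $u^m$ can jump at $t_i$ only if $\Delta_i\ge B_m$.

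Apply Definition 1 with $R$ bounding the state and the input. Let $s(t)=h\lfloor t/h\rfloor$, and let $v^m(t)$ be the coefficient vector of $Q_{s(t),x_{s(t)},u^m(t)}$ divided by $L$. Define

$$
\xi^m(t)=\big(x(t),\ t-s(t),\ v^m(t)\big).
$$

All coordinates of $\xi^m$ lie in $[-1,1]$. This function is Lipschitz on intervals containing no point of $h\mathbb Z$ and no jump of $u^m$. Since $\|x_t-x_{s(t)}\|_\tau\le Eh$, Definition 1 gives, almost everywhere,

$$
\dot\xi^m(t)=\mathcal Q\big(\xi^m(t-\tau_1),\dots,\xi^m(t-\tau_d)\big)+O(B_m+\Gamma),\qquad \xi^{m+1}-\xi^m=O(B_{m+1}). \tag{16}
$$

Here $\mathcal Q$ is a polynomial map independent of $T,q,j,m$. Its first $n$ components evaluate the polynomial with coefficient vector $Lv^m(t)$, its next component is $1$, and the others are $0$.

*Step 4: approximate derivatives.* Let $\Theta_m$ be the set of sums of $m$ numbers from $\{\tau_1,\dots,\tau_d\}$, with repetitions allowed and $\Theta_0=\{0\}$. It has at most $d^m$ elements, all in $[0,m\tau]$. Fix a coordinate of $x$. We define polynomials $G_m$ in vector variables $(\Xi_\theta)_{\theta\in\Theta_m}$. Let $G_0$ be that coordinate of $\Xi_0$, and let

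$$
G_{m+1}=\sum_{\theta\in\Theta_m}\frac{\partial G_m}{\partial\Xi_\theta}\cdot\mathcal Q(\Xi_{\theta+\tau_1},\dots,\Xi_{\theta+\tau_d}).
$$

The degree of $G_m$ is at most $C(m+1)$. Passing to $G_{m+1}$ therefore multiplies the sum of the absolute values of the coefficients by at most $C(m+1)$. Hence there is $H=C\ell^2$ such that, on the unit cube and for $1\le m\le J$, both $|G_m|$ and the sum of the absolute values of its first partial derivatives are at most $H^m$.

On $W_j$, let $g_0$ be the chosen coordinate of $x$, and let

$$
g_m(t)=G_m\big((\xi^m(t-\theta))_{\theta\in\Theta_m}\big)\qquad(1\le m\le J).
$$

The chain rule and (16) give, almost everywhere,

$$
|\dot g_{m-1}-g_m|\le\delta_m:=CH^m(B_m+\Gamma)\qquad(1\le m\le J).
$$

Since $|g_J|\le H^J$ and $B_J>1$, we may replace $g_J$ by $0$ after increasing $C$. By (13) and (15), for large $T$,

$$
\bar\delta=\sum_{m=1}^Jh^{m-1}\delta_m\le CH2^{-\ell}\frac{A_j}{w}\sum_{m\ge1}(hH2^\ell)^{m-1}\le C\ell^22^{-\ell}\frac{A_j}{w}. \tag{17}
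$$

If $t\in W_j$ and $\theta\in\Theta_m$, then $t-\theta\in W_{j_m}$. Consequently, $g_m$ is Lipschitz between the points $t$ for which $t-\theta\in h\mathbb Z\cup\mathcal E_{j_m}$ for some $\theta\in\Theta_m$. These points are covered by

$$
P_m\le d^m\big(\mathcal N_q(j_m)+1+|W_j|/h\big) \tag{18}
$$

closed intervals of length $w$.

*Step 5: the recursion.* Apply Lemma 2 with $\gamma=c/4$ to each coordinate of $x$. By (17), for large $T$,

$$
\|\dot x\|\le\frac{c}{4w}\big(\|x\|+A_j\big) \tag{19}
$$

almost everywhere on $W_j$ outside an exceptional set. This set is covered by intervals of length $w$ whose number is at most $n$ times (5).

The difference $\mathcal N_{q+1}(j)-\mathcal N_q(j)$ counts the cells of level $q$ whose two halves both meet $\mathcal E_j$. Such a cell contains an interval $[t_{i-1},t_i]\subset W_j$ with $\Delta_i\ge A_j$. Let $D$ be the maximum of $\|x(t)-x(t_{i-1})\|$ on this interval. Then $D\ge\Delta_i\ge A_j$, and (11) gives $\|x\|\le(1+1/c)D$ there.

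If the interval avoided the exceptional set, integration of (19) would give

$$
D\le\frac c4\Big(2+\frac1c\Big)D<D,
$$

which is impossible. So each of these cells meets the exceptional set. A closed interval of length $w$ meets at most two cells. Since $J$ and $|W_j|$ are $O(\ell)$, (5) and (18) yield (14). After increasing $C_3$, we also have $\mathcal N_{q_0}(j)\le\Lambda$.

*Step 6: solution of the recursion.* Fix $\beta\ge1$ with $C_3\sum_{m\ge1}(2d)^me^{-\beta m}\le1$. Put

$$
S_q=\max_{0\le j<J\ell}e^{\beta(j-J\ell)/\ell}\,\mathcal N_q(j).
$$

Then $S_{q_0}\le\Lambda$, and (14) gives

$$
S_{q+1}\le\big(1+e^{-(q-q_0)/\ell}\big)S_q+\Lambda .
$$

Moreover,

$$
\prod_{i\ge0}\big(1+e^{-i/\ell}\big)\le\exp\Big(\sum_{i\ge0}e^{-i/\ell}\Big)\le e^{1+\ell}. \tag{20}
$$

Therefore $\mathcal N_q(0)\le e^{\beta J}S_q\le(q-q_0+1)e^{\beta J+1+\ell}\Lambda$.

By Step 1, there is $q$ with $q_0\le q\le q_0+CT$ for which each cell contains at most one point of $\mathcal E_0$. Hence $\mathcal E_0$ has at most $CTe^{C\ell}/h$ points. Since $1/h\le e^{\kappa T+C\ell}$, the theorem follows. ∎

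**Corollary 1.** Suppose that Assumptions 1 and 2 hold and $f=F(\phi(-\tau_1),\dots,\phi(-\tau_d),u)$ with $F\in C^\infty$. Let $0<\sigma<\mu$ and $a,b>0$. Then system (1)–(2) is globally asymptotically stable, and

$$
N(T)\le e^{C\sqrt T}\qquad(T\ge1),
$$

where $C$ is uniform over bounded sets of initial functions.

*Proof.* Take $\eta$ from Theorem 1, and apply Theorem 2 with $\nu=\infty$ and $r\ge b/\eta$. ∎

**Remark 1.** For $(\nu,r)=(0,1)$, the exponent in (10) is $b-\eta$, which is the exponent that follows from the proof in [2]. Time invariance alone halves it, for any Lipschitz functional $f$. The hypothesis on $u$ for $\nu<\infty$ is automatic, with a larger $M$, if $\alpha_1$ and $\chi$ are both of exact order $s^p$ at the origin. Indeed, (8) then gives $\|\epsilon\|\le C(\|x\|+\rho)$.

**Remark 2.** The condition $\sigma>0$ is needed. Take $\dot x=-\eta x+u$, $k=0$, $\sigma=0$, and $b>\eta$. On $[T-1,T]$, the solution $e^{-\eta t}$ decreases by $(e^\eta-1)e^{-\eta T}$, but it changes by at most $2\rho(T-1)$ between events. Thus $N(T)$ is at least of order $e^{(b-\eta)T}$.

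We now show that both terms in the exponent of (10) are needed. The examples satisfy all hypotheses of [2, Theorem 1], and $t_0=0$ in both.

**Theorem 3.**

(a) There is a linear time-invariant plant in $\mathbb R^6$ with one delay, and a globally Lipschitz feedback, satisfying Assumptions 1 and 2 with $\alpha_1(s)=\chi(s)=s$ and $\mu=1$, such that, for some $\sigma\in(0,1)$, $a,b>0$ and $\varphi$,

$$
N(T)\ge e^{\sqrt T/2}\qquad\text{for all }T\ge4 .
$$

(b) Let $\nu\ge0$ and $r\ge1$ be integers, $0<\sigma<\mu<\eta<b$, and $a>0$. There is a time-varying planar system of smoothness $(\nu,r)$, with linear $k$, $\alpha_1$ and $\chi$, and a solution satisfying the hypotheses of Theorem 2, for which $\liminf_{T\to\infty}e^{-\kappa T}N(T)>0$.

*Proof.* **(a)** Let $x=(y,z)$ with $y,z,u\in\mathbb R^3$, and consider

$$
\dot y(t)=-5y(t)+z(t-1),\qquad \dot z(t)=-5z(t)+u(t). \tag{21}
$$

Take $V_1=\|y\|+\|z\|$ and $V_2=\int_{-1}^0e^{1+s}\|z(t+s)\|\,ds$. For every $1$-Lipschitz $k$ with $k(0)=0$,

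$$
\mathrm D^+V\le-(4-e)V_1-V_2+\|\epsilon\|\le-V+\|\epsilon\|.
$$

So the assumptions hold for every such $k$. We will choose input values that make $y$ follow a fast rotation, using a sampled version of sliding-mode control [10], and then interpolate them by such a feedback.

*Reference signal.* For a large constant $g_0\ge4$, define

$$
g(t)=g_0+\sum_{j\ge1}\max\{0,\,2^j-|t-4^j|\},\qquad \omega=e^{g},\qquad A(t)=\exp\Big(-4\int_0^tg\Big),
$$

$$
y^*=A\,(\cos\vartheta,\ \sin\vartheta,\ 1),\qquad \vartheta(t)=\int_0^t\omega .
$$

Then $|\dot g|\le1$ and $\int_0^tg\le(g_0+3)t$ for $t\ge0$. With $b=4(g_0+3)$, it follows that

$$
e^{-bt}\le A(t),\qquad A(t+1)\le e^2A(t)\,\omega(t)^{-4}\qquad(t\ge0). \tag{22}
$$

On $[-1,0]$, prescribe $y=y^*$ and $z(t)=\dot y^*(t+1)+5y^*(t+1)$. Then $y=y^*$ on $[0,1]$.

Put $\Omega_1=\Omega_2=\omega$ and $\Omega_3=8g$. For $l=1,2,3$ we have $8g\le\Omega_l\le\omega$ and $|\dot\Omega_l|\le\Omega_l$. The derivatives of $y_l^*$ of orders $i=0,1,2$ are bounded by an absolute constant times $\Omega_l^iA$. Define

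$$
P_l=\frac{y_l-y_l^*}{A},\qquad S_l=P_l+\frac{\dot y_l-\dot y_l^*}{\Omega_lA}.
$$

Then $\dot P_l=\Omega_lS_l-(\Omega_l-4g)P_l$ and $P_l(0)=0$. So, for any $\delta>0$, the bound $|S_l|\le\delta$ on $[0,t]$ implies

$$
|y_l-y_l^*|\le2\delta A,\qquad |\dot y_l-\dot y_l^*|\le3\delta\Omega_lA\qquad\text{on }[0,t]. \tag{23}
$$

For $t>1$, (21) gives $\ddot y+10\dot y+25y=u(t-1)$. Differentiating $S_l$ and using (23) with $\delta=1$, we find an absolute constant $K\ge1$ such that

$$
\Big|\dot S_l(t)-\frac{u_l(t-1)}{\Omega_l(t)A(t)}\Big|\le K\Omega_l(t) \tag{24}
$$

almost everywhere, as long as $|S_l|$ has not exceeded $1$. Fix $\delta=1/100$ and $\sigma=a=\delta/(16e^2K)$.

*Input values.* The number $S_l(t_i+1)$ is determined by the solution up to time $t_i$. With $\operatorname{sgn}0=1$, we may therefore apply on $[t_i,t_{i+1})$ the input $u^{(i)}$ with components

$$
u^{(i)}_l=-2K\,\Omega_l(t_i+1)^2A(t_i+1)\operatorname{sgn}S_l(t_i+1).
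$$

Write $A_i=A(t_i)$ and $\omega_i=\omega(t_i)$. In the rest of part (a), $C$ denotes absolute constants, and $o(1)$ refers to $g_0\to\infty$, uniformly in $i$. By (22),

$$
\|u^{(i)}\|\le CA_i\omega_i^{-2}. \tag{25}
$$

We prove by induction that $|S_l|\le\delta$ on $[0,t_i+1]$ and that

$$
\sigma/\omega_i\le t_{i+1}-t_i\le4\sigma/\omega_i. \tag{26}
$$

The bound on $S_l$ holds for $i=0$. Assume it for some $i$. Since $z(t_i)=(\dot y+5y)(t_i+1)$, (22) and (23) give $\|z(t_i)\|\le CA_i\omega_i^{-2}$. While the input is held, $z$ stays on the segment from $z(t_i)$ to $u^{(i)}/5$. Thus $\|z\|=o(1)A_i$.

Let $t=t_i+s/\omega_i$ with $0\le s\le1$. Then $A(t)=(1+o(1))A_i$ and $\vartheta(t)-\vartheta(t_i)=s+o(1)$. For large $g_0$, (23) yields

$$
1.3\le\frac{\|x(t)\|}{A_i}\le1.5,\qquad
\Big|\frac{\|x(t)-x(t_i)\|}{A_i}-2\sin\frac s2\Big|\le0.06s+o(1).
$$

The sampling error divided by $A_i$ therefore has norm between $0.8s-o(1)$ and $1.1s+o(1)$. By (22), the threshold $\sigma\|x\|+\rho$ lies between $1.3\sigma A_i$ and $2.5\sigma A_i$. This proves (26).

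On $[t_i+1,t_{i+1}+1]$, the quantity $\Omega_l^2A$ changes by a factor $1+o(1)$, and $\Omega_l\le e^2\omega_i$. By (24), as long as $|S_l|\le1$, the function $S_l$ moves in the direction $-\operatorname{sgn}S_l(t_i+1)$ with speed at most $4Ke^2\omega_i$. By (26), it moves by at most $16Ke^2\sigma=\delta$. It thus remains in $[-\delta,\delta]$, and the induction is complete. The lower bound in (26) shows that $t_i\to\infty$.

*Feedback.* By (23), $0.98A\le y_3\le1.02A$ and $\dot y_3\le-3gA$. So $y_3(t_i)$ decreases to $0$, and (26) gives

$$
y_3(t_i)-y_3(t_{i+1})\ge\sigma A_i/\omega_i .
$$

Let $\Psi$ interpolate the values $\Psi(y_3(t_i))=u^{(i)}$ linearly. Extend it by $0$ on $(-\infty,0]$ and by $u^{(0)}$ on $[y_3(0),\infty)$. By (25), $\Psi$ is continuous and its slopes have norm at most $C/(\sigma\omega_i)$, which is at most $1$ for large $g_0$. Hence $k(x)=\Psi(y_3)$ is $1$-Lipschitz, and our trajectory solves (1)–(2) with this feedback.

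Finally, (26) shows that every inter-event interval meeting $[4^j-1,4^j]$ has length at most $\frac12e^{-2^j}$. So $[4^j-1,4^j]$ contains at least $e^{2^j}$ events. Choosing $j\ge1$ with $4^j\le T<4^{j+1}$ proves (a).

**(b)** Choose smooth $2$-periodic functions $\psi_0,\psi_1$ with values in $[0,1]$ and the following properties modulo $2$. The function $\psi_0$ is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. The function $\psi_1$ is supported in $[1/4,3/4]$ and equals $1$ on $[1/3,2/3]$. For a large constant $B$ and a large even integer $t_*$, let

$$
g(t)=B\psi_1(t)e^{-(b-\eta)t}\sin(e^{\kappa t})\quad(t\ge t_*),\qquad g(t)=0\quad(t<t_*).
$$

Then $g$ is smooth and $|g^{(i)}(t)|\le C_ie^{(i\kappa-b+\eta)t}$.

Put $y^*(t)=e^{-\eta t}(1-\psi_0(t)+g(t))$. For $t\in[0,1]$ modulo $2$, we have $e^{-\eta}y^*(t-1)=e^{-\eta t}$. Hence $y^*$ solves

$$
\dot y(t)=-\eta y(t)+\dot P(t)\,e^{-\eta}y(t-1)+\psi_0(t)\,G\big(e^{-\eta}y(t-1)\big) \tag{27}
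$$

for either of the following choices of $P$ and $G$.

If $\kappa=(b-\eta)/(\nu+1)$, take $P=1-\psi_0+g$ and $G=0$. Then $\dot P$ has bounded derivatives up to order $\nu$.

Otherwise $\kappa=(b-r\eta)/(r+1)$. Take $P=1-\psi_0$, with $G(s)=s\,\dot g(-\eta^{-1}\ln s)$ for $s>0$ and $G(s)=0$ for $s\le0$. At $s=e^{-\eta t}$, differentiation gives

$$
|G^{(i)}(s)|\le Cs^{1-i}e^{((i+1)\kappa-b+\eta)t}=Ce^{(i-r)(\eta+\kappa)t}\qquad(0\le i\le r).
$$

Thus $G\in C^{r-1,1}$. Also $|G(s)|\le|s|\sup|\dot g|$, and $\sup|\dot g|\to0$ as $t_*\to\infty$, because $\kappa<b-\eta$.

In both cases (27) has smoothness $(\nu,r)$. We append the equation $\dot z=z+u$ and take $k(y,z)=-(1+\eta)z$.

To verify Assumption 1, we use the standard converse construction. Let $\bar y$ solve (27) without its last term, with $\bar y_t=\phi$, and put

$$
U(t,\phi)=\sup_{s\ge t-1}|Y(s)|,\qquad Y(s)=e^{\eta(s-t)}\bar y(s).
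$$

We have $\dot Y(s)=\dot P(s)Y(s-1)$ for $s\ge t$, and $P=1$ on $[-1,0]$ modulo $2$. So, if $s_1\ge t+1$ is an even integer, then $Y(s)=Y(s_1)P(s)$ for all $s\ge s_1$. It follows that $U$ is continuous, is a norm in $\phi$, and satisfies

$$
\max\{|\phi(0)|,\,e^{-\eta}|\phi(-1)|\}\le U(t,\phi)\le C_P\|\phi\|_\tau ,
$$

where $C_P$ depends only on $P$.

Without the last term of (27), the definition of $U$ gives $\mathrm D^+U\le-\eta U$. In the second case, that term adds at most $C_P\sup|\dot g|\,U$, and $P$ does not depend on $t_*$. For large $t_*$ we therefore have $\mathrm D^+U\le-\mu U$ in both cases. Assumptions 1 and 2 now hold with

$$
V_1=|y|+|z|,\qquad V_2=U-|y|,\qquad \alpha_1(s)=s,\qquad \chi(s)=(1+\eta)s .
$$

The solution $x=(y^*,0)$ satisfies (7), and its input is zero.

On $[2j+1/3,\,2j+2/3]$ with $2j\ge t_*$, we have $y^*=Be^{-bt}\sin(e^{\kappa t})$. Let $s<s'$ be points of this interval at which the sine equals $0$ and $\pm1$, respectively. If no event occurred in $(s,s']$, then (8) would give

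$$
\Big(1-\frac{\sigma}{1+\eta}\Big)Be^{-bs'}\le\rho(s)+\rho(s')\le2ae^be^{-bs'} .
$$

This is false once $B$ is fixed large enough, which we do before choosing $t_*$. For large $j$, the number of disjoint intervals $(s,s']$ of this kind is at least a positive constant times $e^{2j\kappa}$. This proves (b). ∎

**Remark 3.** The square root arises because events on a short time scale can only be caused by much larger ones, as the shift $q-q_0$ in (14) records. Bound (20) is the elementary generating-function estimate familiar from the theory of integer partitions [11]. The use of local Taylor polynomials to obtain a growth exponent that decreases with smoothness follows an idea of Yomdin [12].

## V. An Illustrative Example

We return to the machine tool chatter model used in [2]:

$$
\dot x_1=x_2+x_1^2x_2+u,\qquad \dot x_2=-x_1-0.5x_2-0.3x_1(t-1)-x_1^3,\qquad k(x)=-x_1 .
$$

As in [2], take $V_1=\|x\|^2$ and $V_2=0.4\int_{t-1}^te^{-0.28(t-s)}\|x(s)\|^2ds$. Young's inequality and $0.4e^{-0.28}>0.3$ give

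$$
\dot V\le-0.6x_1^2-0.3x_2^2-0.28V_2+\epsilon_1^2\le-0.28V+\|\epsilon\|^2 .
$$

Assumptions 1 and 2 hold with $\alpha_1(s)=\chi(s)=s^2$, $\mu=0.28$ and $p=2$. Events occur when $\|\epsilon\|^2=\sigma\|x\|^2+\rho^2$.

For the parameters $\sigma=0.16$, $a=1$ and $b=0.14$ of [2], Theorem 1 gives the decay rate $\eta=0.06$. Comparing the speed of the state with $\rho$, as in [2], then yields $N(T)=O(e^{0.08T})$. Since the plant is polynomial, Corollary 1 improves this to $N(T)\le e^{C\sqrt T}$. A bound of the same form holds for all $\sigma\in(0,0.28)$ and $a,b>0$.

## VI. Conclusions

The stability and non-Zeno conclusions of [2] hold without Lipschitz conditions on $\alpha_1^{-1}$, $\chi$ and $k$. Under Assumptions 1 and 2 and with $\sigma>0$, the worst-case order of $\ln N(T)$ is exactly $\sqrt T$ for smooth time-invariant plants with discrete delays. For time-varying plants of smoothness $(\nu,r)$ whose state and input decay at rate $\eta<b$, the worst-case exponential growth rate of $N(T)$ is the number $\kappa$ in (10).

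Two questions are not settled here. The feedback in Theorem 3(a) is nonlinear, so linear feedback may admit a smaller bound. Also, we have not shown that $\kappa$ is attained by time-invariant plants when $b>r\eta$.
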